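# On the Shape of the Leakage Curve Under a General Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering errors move validation samples into the training set and bias cross-validation. Barnes and Dubrawski showed that an optimal learner's validation loss decreases with the leaked fraction, and claimed that it is convex whenever the risks are strictly convex and differentiable. We show that the convexity claim is false and replace it with a sharp theorem for general convex losses. The shape of the curve, as a function of the leakage odds, is governed by the asymmetry $\kappa\in[1,\infty]$ of the Bregman divergence of the loss. If $\kappa<\infty$, the curve satisfies the Hermite–Hadamard inequality with constant $\kappa$, which is optimal for each individual loss. If $\kappa=1$, as for least squares, convexity strengthens to complete monotonicity under arbitrary covariate shift. If $\kappa=\infty$, as for support vector machines and logistic regression, every strictly decreasing sequence occurs up to scale and shift. We also determine, up to a constant factor, how much bias a small leak must cause.

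## 1 Introduction

Learning pipelines often group their data with one algorithm before fitting a predictor with another. Mistakes in the first stage then affect how the second stage is evaluated.

Consider a speech model that must work for new speakers. Its recordings are clustered by voice, and one cluster is held out for validation. If some recordings of the held-out speaker are assigned to other clusters, the model trains on the voice it is tested on. This is known as *dependency leakage* [1]. We call the validation loss, viewed as a function of the amount of leakage, the *leakage curve*.

The main result of Barnes and Dubrawski [2, Theorems 3.1 and 3.2] says that this curve is decreasing and convex. Monotonicity makes the bias optimistic. Convexity would mean that even a small leak causes at least a proportional share of the bias. Their monotonicity theorem is correct, but their convexity theorem is not. The closest later result we know of [3] proves convexity for squared error and cross-entropy, assuming Bayes-optimal predictors and no covariate shift.

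This paper determines how much convexity each convex loss guarantees, over all linear model classes and all data distributions. Section 2 sets up the problem. Section 3 gives a sharp inequality for the leakage curve and describes its two extreme cases. Section 4 quantifies the bias caused by a small leak. The table summarizes the results. Its last column is the worst-case fraction of the bias that remains when the leakage odds are multiplied by $\varepsilon<1$.

| Asymmetry | Examples | Shape in the odds | Remaining bias |
|---|---|---|---|
| $\kappa=1$ | least squares, kernel ridge | completely monotone | $\varepsilon$ |
| $1<\kappa<\infty$ | $\lvert u-y\rvert^\rho$ with $\rho>1$, $\rho\ne2$ | area inequality with sharp constant $\kappa$ | order $\varepsilon^{\max(1,1/(\rho-1))}$ for these examples |
| $\kappa=\infty$ | hinge, logistic, Huber | any decreasing shape | $0$ |

## 2 Problem Statement

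Let $\ell(u,y)\ge0$ be convex in the prediction $u\in\mathbb R$, and write $\ell_y=\ell(\cdot,y)$. We assume throughout that some $\ell_{y_0}$ has a nonzero derivative at $0$. This holds for every nonconstant convex regression loss $\varphi(y-u)$ and every convex margin loss $\varphi(yu)$ with $\varphi'(0)<0$.

Let $\mathcal F$ be a vector space of predictors, of any dimension. Let $P_{\mathcal T}$ and $P_{\mathcal V}$ be the uncorrupted training and validation distributions. Define

$$
a(f)=\mathbb E_{P_{\mathcal V}}\ell(f(x),y)+Q_{\mathcal V}(f),\qquad
b(f)=\mathbb E_{P_{\mathcal T}}\ell(f(x),y)+Q_{\mathcal T}(f),
$$

where $Q_{\mathcal V}$ and $Q_{\mathcal T}$ are nonnegative quadratic forms, possibly zero. We assume both risks are finite on $\mathcal F$. Taking $Q_{\mathcal V}=Q_{\mathcal T}$ puts the regularizer in the loss, as in [2]. Taking $Q_{\mathcal V}=0$ gives an unpenalized validation loss.

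As in [2], samples leak from $\mathcal V$ to $\mathcal T$, and the learner is optimal under its training distribution. Thus, for each leaked fraction $p\in[0,1]$, it returns a minimizer of $pa+(1-p)b$. Let $e(p)$ be the value of $a$ at that minimizer. The sequence studied in [2] is $e_i=e(i/n)$, and $e(0)$ is the out-of-cluster loss. A *problem* consists of the class, distributions, penalties and chosen minimizers.

We mostly use the odds $s=p/(1-p)$, and write

$$
L_s=b+sa,\qquad f_s\in\arg\min L_s,\qquad E(s)=a(f_s)=e\!\left(\frac{s}{1+s}\right).
$$

The odds are proportional to the clustering error rate. If each validation record is misassigned with probability $\xi$, the expected training measure is $|\mathcal T|P_{\mathcal T}+\xi|\mathcal V|P_{\mathcal V}$, so $s=\xi|\mathcal V|/|\mathcal T|$.

Our general constructions use only *finite problems*. These have linear predictors $\langle\theta,x\rangle$ on $\mathbb R^d$, finitely supported distributions, and penalties $\lambda_{\mathcal V}\|\theta\|^2$ and $\lambda_{\mathcal T}\|\theta\|^2$. The constants $\lambda_{\mathcal V},\lambda_{\mathcal T}\ge0$ are arbitrary and fixed in advance. When both are positive, the risks are strictly convex and all minimizers are unique.

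## 3 Theoretical Properties

We first show why the convexity theorem of [2] must be changed. Take the squared loss without a penalty. Let $P_{\mathcal T}$ and $P_{\mathcal V}$ be point masses at $(x,y)=(1,0)$ and $(\frac12,\frac12)$. Then $a=(\theta-1)^2/4$ and $b=\theta^2$ are smooth and strictly convex. Yet for $n=2$,

$$
(e_0,e_1,e_2)=\left(\tfrac14,\tfrac4{25},0\right),\qquad e_0-2e_1+e_2<0 .
$$

The proof in [2] invokes a lemma that requires $a'/b'$ to be convex and decreasing. The theorem's hypotheses do not imply this.

The replacement depends on the loss through one number. For $\varphi=\ell_y$ and a subgradient $g_u\in\partial\varphi(u)$, the Bregman divergence is

$$
D(v,u)=\varphi(v)-\varphi(u)-g_u(v-u).
$$

The *asymmetry* $\kappa$ of $\ell$ is the least $K\ge1$ such that $D(v,u)\le K\,D(u,v)$ for all labels, points and subgradients. We set $\kappa=\infty$ if no such $K$ exists. This is the reciprocal of the symmetry coefficient of Bauschke, Bolte and Teboulle [4], extended to nonsmooth functions.

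The case $\kappa=1$ consists exactly of the losses that are quadratic in $u$. Any nonconstant $\ell_y$ whose slope is bounded on a half-line forces $\kappa=\infty$ (Lemma A.1). This covers the hinge, squared hinge, logistic, exponential, Huber and quantile losses. The power losses $|u-y|^\rho$ with $\rho>1$ have finite $\kappa$ [5, 6]. For example, $\kappa=2+\sqrt3$ when $\rho=4$.

For $0\le s_1<s_2<\infty$, the graph of $E$ divides the rectangle $[s_1,s_2]\times[E(s_2),E(s_1)]$ into a lower and an upper part, with areas

$$
A^-=\int_{s_1}^{s_2}\big(E(s)-E(s_2)\big)\,ds,\qquad
A^+=\int_{s_1}^{s_2}\big(E(s_1)-E(s)\big)\,ds .
$$

The condition $A^-\le A^+$ is the Hermite–Hadamard inequality. A continuous function satisfies it on every interval exactly when it is convex. Our main theorem gives the form of this inequality that each loss guarantees.

**Theorem 3.1.** *Suppose $\kappa<\infty$. For every problem and all $0\le s_1<s_2<\infty$,*

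$$
\frac{s_1}{\kappa s_2}\,A^+\;\le\;A^-\;\le\;\kappa\,A^+ .
$$

*In particular,*

$$
\frac1{s_2-s_1}\int_{s_1}^{s_2}E(s)\,ds\le\frac{\kappa E(s_1)+E(s_2)}{\kappa+1}.
$$

*For each such loss and each interval, both constants in the first display are optimal, even among finite problems with $d=1$.*

*Proof.* See Appendix A.2.

**Remark.** The theorem prevents the decrease in the loss from being concentrated at the far end of an interval. Its constants do not depend on the dimension, the regularization or the covariate shift.

When $\kappa=1$, we can control every derivative. A function $g$ is *completely monotone* if $(-1)^m g^{(m)}\ge0$ for all $m\ge0$. Monotonicity and convexity are the cases $m=1$ and $m=2$.

**Theorem 3.2.** *Suppose $\kappa=1$. Every problem has a finite nonnegative measure $\mu$ on $(0,\infty]$ such that*

$$
E(s)=e(1)+\int\frac{\mu(dr)}{(1+rs)^2}\qquad(s\ge0),
$$

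*with the convention $\infty\cdot0=0$. Hence $E$ is convex on $[0,\infty)$ and completely monotone on $(0,\infty)$. In the original variable $p$:*

1. *$e$ is convex on $[0,1]$ if $a-\frac23b$ is convex.*
2. *$e$ is completely monotone on $(0,1)$ if $a-b$ is convex.*

*Neither of the coefficients $\frac23$ and $1$ can be lowered.*

*Proof.* See Appendix A.3.

**Remark.** For ordinary least squares with second-moment matrices $\Sigma_{\mathcal V}$ and $\Sigma_{\mathcal T}$, the first condition reads $\Sigma_{\mathcal V}\succeq\frac23\Sigma_{\mathcal T}$. Under this condition, the conclusion claimed in [2] holds.

At the other extreme, monotonicity is the only restriction on the shape.

**Theorem 3.3.** *Suppose $\kappa=\infty$. Let $0=q_0<\dots<q_n=1$ and $c_0>\dots>c_n$ be arbitrary. There are a finite problem with $d=2n$ and constants $\alpha>0$, $\beta\in\mathbb R$ such that*

$$
e(q_i)=\alpha c_i+\beta\qquad(0\le i\le n).
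$$

*Proof.* See Appendix A.4.

**Remark.** This includes ridge-penalized logistic regression, which meets every hypothesis of the convexity claim in [2]. It also includes the hinge loss used in the experiments there. The theorem concerns shape only: we do not control $\alpha$ or the norms of the features.

**Corollary 3.4.** *The curve $E$ is convex for every problem if and only if the loss is quadratic in the prediction. For every loss, some finite problem has a nonconvex sequence $e_0,\dots,e_n$ for some $n$.*

*Proof.* See Appendix A.5.

The irregular curves for logistic regression come from restricting the model class. They disappear when the class is unrestricted.

**Proposition 3.5.** *Consider cross-entropy with finitely many labels. Suppose the learner returns the conditional law of $y$ given $x$ under its training mixture. Then $E$ is completely monotone on $(0,\infty)$ for all $P_{\mathcal T}$ and $P_{\mathcal V}$.*

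*Proof.* See Appendix A.6.

## 4 Hypothesis Testing

At the actual leakage odds $s_0$, the bias $E(0)-E(s_0)$ cannot be measured directly. One can, however, add leakage and measure $E(s_0)-E(s_1)$ for $s_1>s_0$. The test in [2] takes such a gap, with $s_1=\infty$, as evidence of bias. We now determine how much bias an observed gap guarantees.

Write $\Delta(s)=E(0)-E(s)$. When $\kappa<\infty$, the loss is differentiable. For $0<\varepsilon<1$, let $\eta(\varepsilon)$ be the largest $t\in[0,1]$ such that

$$
|\ell_y'(u+th)-\ell_y'(u)|\le\varepsilon\,|\ell_y'(u+h)-\ell_y'(u)|\qquad\text{for all }y,u,h. \tag{1}
$$

**Theorem 4.1.** *Fix $s>0$ and $0<\varepsilon<1$. Let $\Gamma(\varepsilon)$ be the infimum of $\Delta(\varepsilon s)/\Delta(s)$ over all problems with $\Delta(s)>0$. If $\kappa=\infty$, then $\Gamma(\varepsilon)=0$. If $\kappa<\infty$, then*

$$
\tfrac12\,\eta(\varepsilon/2)\le\Gamma(\varepsilon)\le\eta(\varepsilon),
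\qquad
(\varepsilon/\kappa)^\kappa\le\eta(\varepsilon)\le\varepsilon .
$$

*The two bounds on $\Gamma$ differ by a factor of at most $2(2\kappa)^\kappa$. For quadratic losses, $\Gamma(\varepsilon)=\varepsilon$. For $|u-y|^\rho$ with $\rho>1$, we have $\Gamma(\varepsilon)\asymp\varepsilon^{\max(1,1/(\rho-1))}$, with constants depending only on $\rho$.*

*Proof.* See Appendix A.7.

There are two consequences for testing. First, suppose $\kappa<\infty$ and $0<s_0<s_1<\infty$, and put $c=\frac12\eta(s_0/(2s_1))$. Rearranging $\Delta(s_0)\ge c\,\Delta(s_1)$ gives

$$
E(0)-E(s_0)\ge\frac{c}{1-c}\,\big(E(s_0)-E(s_1)\big).
$$

When $s_0$ is known, a lower confidence bound on the observable gap therefore yields one on the bias.

Second, no such data-independent bound exists when $\kappa=\infty$. For the SVM, even the qualitative implication fails. Let $x=1$, with label $-1$ under $P_{\mathcal T}$ and $+1$ under $P_{\mathcal V}$. With penalty $\theta^2/4$, the training objective is

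$$
p(1-\theta)_++(1-p)(1+\theta)_++\theta^2/4 .
$$

Its minimizer is $-1$ for every $p\le\frac14$, and is $1$ at $p=1$. At the leaked fraction $p_0=0.1$, the observable gap is $e(p_0)-e(1)=2$, while the bias $e(0)-e(p_0)$ is zero.

## 5 Previous Work

The closest work is [1, 2], from which we take the leakage model, the optimality assumption and the monotonicity theorem. Related questions arise in data mixing. Thudi et al. [3] prove convexity in the mixture weights for Bayes-optimal predictors under squared error or cross-entropy, without covariate shift. They allow many sources and an arbitrary target, whereas leakage involves two sources, one of which is the target. In this setting, Theorem 3.2 and Proposition 3.5 allow covariate shift and control all derivatives in the odds. Theorem 3.2 also allows misspecified classes. Other work studies mixture weights under limited training budgets [7, 8], where training on the test distribution need not be optimal.

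Several of our tools are established. Approximate symmetry of Bregman divergences is studied in [4, 5, 6]. Identity (2) below is an envelope theorem [9]. The spectral calculation in Theorem 3.2 is the filter-factor calculation for Tikhonov regularization [10]. Proposition 3.5 uses an integral representation of the kind developed for divergences in [11]. The step-shrinking argument in Theorem 4.1 resembles iterative refinement for $\ell_p$ regression [12]. Theorem 3.3 is similar in spirit to [13], which prescribes the rises and falls of the risk as the dimension grows. To our knowledge, the sharp area inequality, the realization theorem for all losses with $\kappa=\infty$, and the matching bias bounds are new.

## 6 Conclusion

The asymmetry of the loss determines how much convexity the leakage curve must have. Quadratic losses give complete monotonicity in the odds. Finite asymmetry gives a sharp area inequality and a polynomial lower bound on the bias from a small leak. Infinite asymmetry permits every decreasing shape, so the convex curves observed for SVMs in [2] are not guaranteed by the loss. As in [2], the learner is assumed to minimize its population training risk. We make no claim about learners whose sampling error is substantial.

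# Appendix

## A Proofs

### A.1 Preliminary lemmas

We need three lemmas. The first describes the losses of finite asymmetry.

**Lemma A.1.** *If $\kappa<\infty$, each $\varphi=\ell_y$ is continuously differentiable. It is either constant, or strictly convex with $\varphi'(\mathbb R)=\mathbb R$. Moreover, $\kappa=1$ exactly when every $\ell_y$ is a polynomial of degree at most two.*

*Proof.* Suppose $\varphi$ has one-sided derivatives $g_-<g_+$ at $v$. Choose $g_v=g_+$ and let $u\uparrow v$. Then $D(u,v)/(v-u)\to g_+-g_-$, while $D(v,u)/(v-u)\to0$. This contradicts $\kappa<\infty$. So $\varphi$ is differentiable, and convexity makes $\varphi'$ continuous.

Suppose $\varphi'$ is constant on $[u,v]$ with $u<v$, and $\delta_w=\varphi'(w)-\varphi'(v)>0$ for all $w>v$. Then $D(w,u)\le\delta_w(w-v)$ and $D(u,w)\ge\delta_w(v-u)$, which is a contradiction as $w\downarrow v$. The same argument applies at a left endpoint. Thus $\varphi$ is strictly convex or affine, and a nonnegative affine function is constant.

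Suppose $\varphi$ is strictly convex and $\varphi'(v)\to g<\infty$ as $v\to\infty$. Then $D(v,0)/v\to g-\varphi'(0)>0$, while $D(0,v)/v\to0$. This is again a contradiction. The same holds at $-\infty$, so $\varphi'$ is onto.

Quadratics have symmetric divergences. Conversely, suppose $D$ is symmetric, and subtract an affine function so that $\varphi(0)=\varphi'(0)=0$. The identity $D(v,0)=D(0,v)$ reads $v\varphi'(v)=2\varphi(v)$. Hence $\varphi(v)=c_\pm v^2$ on the two half-lines. Finally, $D(1,-1)=D(-1,1)$ gives $c_+=c_-$. ∎

The second lemma expresses the two areas as excess risks.

**Lemma A.2.** *In every problem, $E$ is nonincreasing and*

$$
A^-=L_{s_1}(f_{s_2})-L_{s_1}(f_{s_1}),\qquad A^+=L_{s_2}(f_{s_1})-L_{s_2}(f_{s_2}).
$$

*Proof.* Let $\Phi(s)=L_s(f_s)$. For $s<s'$, optimality gives

$$
(s'-s)E(s')\le\Phi(s')-\Phi(s)\le(s'-s)E(s).
$$

So $E$ is nonincreasing. Summing over partitions with mesh tending to zero gives

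$$
\Phi(s_2)-\Phi(s_1)=\int_{s_1}^{s_2}E(s)\,ds. \tag{2}
$$

Substitute this into the definitions of $A^\pm$ and use $L_{s_2}=L_{s_1}+(s_2-s_1)a$. ∎

The third lemma turns convex functions into data sets. Let $\mathcal C_d$ be the set of functions

$$
\theta\mapsto\sum_jw_j\,\ell(\langle\theta,x_j\rangle,y_j)+\langle c,\theta\rangle+c_0
$$

on $\mathbb R^d$, where the sum is finite and $w_j\ge0$.

**Lemma A.3.** *Let $g_a,g_b\in\mathcal C_d$. There are pairs of finitely supported distributions, with penalized risks $a_m,b_m$, and numbers $W_m,R_m>0$ with the following properties.*

1. *After subtracting constants, $W_ma_m(\theta/R_m)\to g_a(\theta)$ and $W_mb_m(\theta/R_m)\to g_b(\theta)$ uniformly on compact sets.*
2. *Suppose $pg_a+(1-p)g_b$ has a nonempty compact set $Z$ of minimizers. Then the corresponding rescaled objective has minimizers for large $m$, and their greatest distance from $Z$ tends to zero.*

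*Proof.* Let $\sigma=\ell_{y_0}'(0)\ne0$. In each of $g_a$ and $g_b$, replace the linear term $\langle c,\theta\rangle$ by

$$
m\left[\ell_{y_0}\!\left(\frac{\langle c,\theta\rangle}{m\sigma}\right)-\ell_{y_0}(0)\right].
$$

This converges to $\langle c,\theta\rangle$ uniformly on compact sets. Up to constants, both functions are now nonnegative combinations of sample losses.

Add weight at $(x,y)=(0,y_0)$ until both combinations have the same total weight $W_m>0$. This changes only the constants. Divide the weights by $W_m$ to obtain distributions, and multiply all features by $R_m=\sqrt{mW_m}$. A penalty $\lambda\|\theta\|^2$ contributes $\lambda\|\theta\|^2/m$ to the rescaled risk, so the first claim follows.

For the second claim, fix $z\in Z$ and $\delta>0$. On the compact boundary of the $\delta$-neighborhood of $Z$, the limiting objective exceeds its value at $z$ by a positive margin. For large $m$, the same is true of the $m$th rescaled objective. By convexity, that objective also exceeds its value at $z$ everywhere outside the neighborhood. It therefore attains its minimum, and does so only inside. ∎

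### A.2 Theorem 3.1

**The inequalities.** For $f,h\in\mathcal F$, the map $t\mapsto\ell(f(x)+th(x),y)$ is convex and differentiable. Its difference quotients at $0$, for $|t|\le1$, lie between the integrable quotients at $t=\pm1$. We may therefore differentiate $a$ and $b$ along lines under the expectation.

Let $a'(f;h)$ denote the directional derivative, and let $D_y$ be the divergence of $\ell_y$. Then

$$
D_a(g,f):=a(g)-a(f)-a'(f;g-f)=\mathbb E_{P_{\mathcal V}}D_y(g(x),f(x))+Q_{\mathcal V}(g-f). \tag{3}
$$

Define $D_b$ in the same way, and put $D_s=D_b+sD_a$. These quantities are nonnegative, and (3) gives

$$
D_s(g,f)\le\kappa D_s(f,g),\qquad \frac{s_1}{s_2}D_{s_2}\le D_{s_1}\le D_{s_2}.
$$

All directional derivatives of $L_s$ vanish at $f_s$. By Lemma A.2, $A^-=D_{s_1}(f_{s_2},f_{s_1})$ and $A^+=D_{s_2}(f_{s_1},f_{s_2})$. Hence

$$
\frac{s_1}{\kappa s_2}A^+\le\frac{s_1}{s_2}D_{s_2}(f_{s_2},f_{s_1})\le A^-\le D_{s_2}(f_{s_2},f_{s_1})\le\kappa A^+ .
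$$

The bound on the average of $E$ is a rearrangement of $A^-\le\kappa A^+$.

**Optimality.** Take a nonconstant $\varphi=\ell_y$ and points $u\ne v$. By Lemma A.1, both $D(v,u)$ and $D(u,v)$ are positive. Over all such choices, their ratio has supremum $\kappa$ and infimum $1/\kappa$.

Fix $w_a\ge0$ and $w_b>0$, and set

$$
g_a(\theta)=w_a\varphi(\theta)-c_a\theta,\qquad g_b(\theta)=w_b\varphi(\theta)-c_b\theta .
$$

Choose $c_a,c_b$ to solve

$$
c_b+s_1c_a=(w_b+s_1w_a)\varphi'(u),\qquad c_b+s_2c_a=(w_b+s_2w_a)\varphi'(v).
$$

Then $u$ and $v$ are the unique minimizers of $g_b+s_1g_a$ and $g_b+s_2g_a$, respectively.

Apply Lemma A.3. By Lemma A.1, each resulting one-dimensional risk is constant or coercive, so minimizers exist for every $p$. By Lemma A.2, these finite problems satisfy

$$
\frac{A^-}{A^+}\longrightarrow\frac{w_b+s_1w_a}{w_b+s_2w_a}\cdot\frac{D(v,u)}{D(u,v)} .
$$

With $w_a=0$, the limit can be made arbitrarily close to $\kappa$. With $w_a=1$ and $w_b\downarrow0$, it can be made arbitrarily close to $s_1/(\kappa s_2)$. ∎

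### A.3 Theorem 3.2

**The representation.** Let $f_\infty$ be the chosen minimizer of $a$. By Lemma A.1 and (3), there are nonnegative quadratic forms $J_a,J_b$ with

$$
a(f)=e(1)+J_a(f-f_\infty),\qquad b(f)=b(f_0)+J_b(f-f_0).
$$

Give $\mathcal F$ the squared seminorm $J_a+J_b$. Quotient by its null space and complete, obtaining a Hilbert space $\mathcal H$. There is a self-adjoint operator $0\preceq S\preceq I$ with $J_a(h)=\langle h,Sh\rangle$ and $J_b(h)=\langle h,(I-S)h\rangle$.

Put $\delta=f_0-f_\infty$. For $s>0$, the vector $f_s-f_\infty$ minimizes the continuous function $sJ_a(h)+J_b(h-\delta)$ over a dense subspace, and hence over $\mathcal H$. Since $sS+I-S\succeq\min(s,1)I$,

$$
f_s-f_\infty=(sS+I-S)^{-1}(I-S)\delta .
$$

Let $\nu$ be the spectral measure of $S$ at $\delta$. Then

$$
E(s)-e(1)=\int_{[0,1]}\frac{\tau(1-\tau)^2}{(s\tau+1-\tau)^2}\,\nu(d\tau)\quad(s>0),
\qquad E(0)-e(1)=\int_{[0,1]}\tau\,\nu(d\tau).
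$$

Take $\mu$ to be the image of $\tau\,\nu(d\tau)$ under $r=\tau/(1-\tau)$. This gives the representation.

Each kernel $(1+rs)^{-2}$ is convex on $[0,\infty)$ and completely monotone on $(0,\infty)$. The kernels are holomorphic and bounded by $1$ on $\operatorname{Re}s>0$, which justifies differentiating under the integral.

**The variable $p$.** If $a-r_0b$ is convex, then $S\succeq r_0(I-S)$, so $\mu$ is supported on $[r_0,\infty]$. For $r=\infty$, the kernel is the indicator of $p=0$. It is convex and vanishes on $(0,1)$. For finite $r$, the kernel is $k_r(p)^2$, where

$$
k_r(p)=\frac{1-p}{1+(r-1)p},\qquad
(k_r^2)''(p)=\frac{2r\,[\,r+2(r-1)(1-p)\,]}{(1+(r-1)p)^4}.
$$

The bracket is affine in $p$, with endpoint values $3r-2$ and $r$. Thus $k_r^2$ is convex exactly when $r\ge\frac23$.

If $r\ge1$, then $k_r\ge0$ and $-k_r'=r(1+(r-1)p)^{-2}$ is completely monotone. So $k_r$ is completely monotone on $(0,1)$, and so is $k_r^2$ by the Leibniz rule. If $r<1$, then $(k_r^2)'''(1)=12(1-r)/r^3>0$, and complete monotonicity fails near $1$.

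Integrating against $\mu$ proves both statements about $e$. For optimality, use the squared loss with $P_{\mathcal T}$ and $P_{\mathcal V}$ concentrated at $(1,0)$ and $(\sqrt r,\sqrt r)$. Then $a-rb$ is affine and $e=rk_r^2$. ∎

### A.4 Theorem 3.3

We use the asymmetry to build a function that is nearly flat on an interval and steep outside it. Tilting this function produces a curve with a single step, and we then combine $n$ such curves.

**Step 1: fixing a coordinate.** We construct $\pi\in\mathcal C_1$ with $\pi\ge0$ whose only zero is $1$.

Choose the sign in $\varphi_0(u)=\ell_{y_0}(\pm u)$ so that $\sigma=\varphi_0'(0)<0$. For $g\in(\sigma,0)$, the function $\varphi_0(u)-gu$ is coercive. At $+\infty$ this follows from $\varphi_0\ge0$, and at $-\infty$ from $\varphi_0(u)\ge\varphi_0(0)+\sigma u$.

Its minimizer is unique unless $\varphi_0$ has slope $g$ on an interval, which happens for at most countably many $g$. Choose $g$ with a unique minimizer $u_*$. Since $g\ne\sigma$, we have $u_*\ne0$. Set

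$$
\pi(z)=\varphi_0(u_*z)-\varphi_0(u_*)-gu_*(z-1).
$$

**Step 2: a flat interval with steep sides.** Let $K\ge2$. Since $\kappa=\infty$, there are $\varphi=\ell_y$, points $u,v$ and subgradients $g_u,g_v$ with $D(u,v)>K^2D(v,u)$. Put $h=v-u$ and

$$
\psi(t)=\frac{K}{D(u,v)}\big[\varphi(u+th)-\varphi(u)-tg_uh\big].
$$

This function is convex and nonnegative, with $\psi(0)=0$ and $\psi(1)\le1/K$. At $t=1$ it has the subgradient

$$
\frac{K(g_v-g_u)h}{D(u,v)}=K\,\frac{D(u,v)+D(v,u)}{D(u,v)}\ge K .
$$

Therefore $\Psi(t)=\psi(t)+\psi(1-t)$ satisfies $\Psi(t)\ge K\operatorname{dist}(t,[0,1])$ and $\Psi(0)=\Psi(1)\le1/K$.

The loss terms in $\Psi$ are $\varphi(u+th)$ and $\varphi(v-th)$. Replace them by $\varphi(uz+th)$ and $\varphi(vz-th)$. This gives $\widehat\Psi\in\mathcal C_2$ with $\widehat\Psi(t,1)=\Psi(t)$.

By continuity, choose $\zeta>0$ so that $\widehat\Psi(t,z)\ge\Psi(t)-1/K$ on $\Omega=[-1,2]\times[1-\zeta,1+\zeta]$. Then choose $M$ with $M\pi(1\pm\zeta)\ge K$. The function $H(t,z)=\widehat\Psi(t,z)+M\pi(z)$ lies in $\mathcal C_2$ and satisfies

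$$
\begin{aligned}
&H(0,1)=H(1,1)\le 1/K,\\
&H\ge K\operatorname{dist}(t,[0,1])-1/K\quad\text{on }\Omega,\\
&H\ge K-1/K\quad\text{on }\partial\Omega .
\end{aligned}\tag{4}
$$

These conditions are unchanged by $t\mapsto1-t$.

**Step 3: a single step.** Fix $j\in\{1,\dots,n\}$ and $q_*\in(q_{j-1},q_j)$. Set

$$
g_a=H+1-t,\qquad g_b=H+\frac{q_*}{1-q_*}\,t .
$$

Then

$$
pg_a+(1-p)g_b=H+\gamma(p)t+p,\qquad \gamma(p)=\frac{q_*-p}{1-q_*}.
$$

Let $\gamma_->0$ and $\gamma_+$ be the least and greatest of the numbers $|\gamma(q_i)|$. They do not depend on $K$. Take $K\ge2\gamma_++2$.

Suppose $i<j$, so that $\gamma=\gamma(q_i)>0$. By (4), $H+\gamma t$ is at most $1/K$ at the interior point $(0,1)$, and exceeds $1/K$ on $\partial\Omega$. By convexity, its minimizers form a nonempty compact subset of $\Omega$.

At any minimizer, (4) and $K\ge2\gamma$ give

$$
\gamma|t|\le K\operatorname{dist}(t,[0,1])+\gamma t\le2/K .
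$$

It follows that $-1/K\le H\le1/K-\gamma t\le3/K$ there. For $i\ge j$, the same argument applies with $1-t$ and $|\gamma|$ in place of $t$ and $\gamma$. Thus, at every minimizer for $p=q_i$,

$$
\big|g_a-\mathbf 1\{i<j\}\big|\le\frac{3+2/\gamma_-}{K}.
$$

Given $\delta>0$, take $K$ large, and then apply Lemma A.3 with $m$ large. The grid contains $0$ and $1$, so both resulting risks have nonempty bounded sets of minimizers. Finite convex functions with this property are coercive, so minimizers exist for every $p$. We obtain a finite problem in $\mathbb R^2$, with risks $a^{(j)},b^{(j)}$ and curve $e^{(j)}$, and constants $W_j>0$ and $\beta_j$ such that

$$
\big|W_je^{(j)}(q_i)-\beta_j-\mathbf 1\{i<j\}\big|\le\delta\qquad(0\le i\le n).
$$

**Step 4: combining the steps.** The $n\times n$ matrix

$$
G_{ij}=W_j\big(e^{(j)}(q_{i-1})-e^{(j)}(q_i)\big)
$$

is entrywise within $2\delta$ of the identity. The vector $(c_{i-1}-c_i)_{i=1}^n$ is strictly positive. For small $\delta$, it therefore equals $Gw$ for a strictly positive vector $w$. Put $\alpha=1/\sum_jw_jW_j$ and $\omega_j=\alpha w_jW_j$, so that $\sum_j\omega_j=1$.

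Define $P_{\mathcal V}$ as follows. Choose $j$ with probability $\omega_j$, and draw $(x,y)$ from the $j$th validation distribution. Place $x/\sqrt{\omega_j}$ in the $j$th block of $\mathbb R^{2n}$, with zeros elsewhere. Define $P_{\mathcal T}$ in the same way.

Write the $j$th block of $\theta$ as $\sqrt{\omega_j}\,\theta^{(j)}$. Including the penalties, we have

$$
a(\theta)=\sum_j\omega_ja^{(j)}(\theta^{(j)}),\qquad b(\theta)=\sum_j\omega_jb^{(j)}(\theta^{(j)}).
$$

Minimizing block by block gives $e=\sum_j\omega_je^{(j)}$. Hence

$$
e(q_{i-1})-e(q_i)=\alpha(Gw)_i=\alpha(c_{i-1}-c_i)\qquad(1\le i\le n),
$$

which proves the theorem. ∎

### A.5 Corollary 3.4

If $\kappa=1$, then $E$ is convex by Theorem 3.2. If $1<\kappa<\infty$, Theorem 3.1 gives a problem with $A^->A^+$, so its curve $E$ is not convex. If $\kappa=\infty$, Theorem 3.3 gives both a nonconvex $E$ and a nonconvex sequence $e_i$. With Lemma A.1, this proves the first assertion, and the second when $\kappa=\infty$.

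Now let $\kappa<\infty$ and take $[s_1,s_2]=[0,1]$. Put $\Delta=e(0)-e(\frac12)=A^-+A^+$. Suppose the sequence $e_i$ is convex for every $n$. Then

$$
e(p)-e(\tfrac12)\le(1-2p)\Delta
$$

for rational $p\in[0,\frac12]$. Monotonicity extends this to all $p\in[0,\frac12]$. Therefore

$$
A^-\le\Delta\int_0^1\frac{1-s}{1+s}\,ds=(2\log2-1)\Delta\le0.39\,\Delta .
$$

But Theorem 3.1 gives finite problems with $\Delta>0$ and $A^-/\Delta$ arbitrarily close to $\kappa/(1+\kappa)\ge\frac12$. ∎

### A.6 Proposition 3.5

Let $t(x,y)$ and $v(x,y)$ be densities of $P_{\mathcal T}$ and $P_{\mathcal V}$ with respect to a common measure on $x$ times counting measure on $y$. Let $t(x)$ and $v(x)$ be their marginals. Under $P_{\mathcal V}$, define $Z=t(x,y)/v(x,y)$ and $\bar Z=t(x)/v(x)$. All expectations below are under $P_{\mathcal V}$.

We have $\mathbb E[Z\mid x]\le\bar Z$ and $\mathbb E\bar Z\le1$. For $s>0$,

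$$
f_s(y\mid x)=v(y\mid x)\,\frac{s+Z}{s+\bar Z}.
$$

Use the identity $\log(1+z/s)=\int_0^\infty\min(\tau,z)(s+\tau)^{-2}\,d\tau$. Both logarithms are integrable, so

$$
E(s)-e(1)=\int_0^\infty\frac{\mathbb E\min(\tau,\bar Z)-\mathbb E\min(\tau,Z)}{(s+\tau)^2}\,d\tau .
$$

The map $z\mapsto\min(\tau,z)$ is concave and nondecreasing. By conditional Jensen, the numerator is nonnegative. It is also at most $1$, so we may differentiate under the integral. This proves complete monotonicity. ∎

### A.7 Theorem 4.1

If $\kappa=\infty$, apply Theorem 3.3 to the grid with odds $0,\varepsilon s,s,\infty$. Choosing the first drop arbitrarily small relative to the second gives $\Gamma(\varepsilon)=0$.

Now assume $\kappa<\infty$. Each $\ell_y'$ is continuous and monotone, so the values of $t\in[0,1]$ satisfying (1) form a closed interval containing $0$. Thus $\eta$ is well defined.

**Bounds on $\eta$.** Take $\varphi=\ell_{y_0}$ and $h>0$ in (1). Integrate over $u\in[0,1]$, divide by $h$, and let $h\downarrow0$. This gives

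$$
t\big(\varphi'(1)-\varphi'(0)\big)\le\varepsilon\big(\varphi'(1)-\varphi'(0)\big).
$$

Since $\varphi$ is strictly convex, $\eta(\varepsilon)\le\varepsilon$.

For any label and any $u,h$, put $\psi(t)=D(u+th,u)$. Then $t\psi'(t)=\psi(t)+D(u,u+th)$, so

$$
(1+1/\kappa)\psi(t)\le t\psi'(t)\le(1+\kappa)\psi(t).
$$

The left inequality makes $\psi(t)/t^{1+1/\kappa}$ nondecreasing for $t>0$. For $0<t\le1$, it follows that

$$
\psi'(t)\le(1+\kappa)t^{1/\kappa}\psi(1)\le\kappa t^{1/\kappa}\psi'(1).
$$

Thus (1) holds with $t=(\varepsilon/\kappa)^\kappa$.

Applying (1) twice gives $\eta(\varepsilon/2)\ge\eta(\frac12)\eta(\varepsilon)\ge(2\kappa)^{-\kappa}\eta(\varepsilon)$. This is the stated comparison of the two bounds on $\Gamma$.

**Lower bound on $\Gamma$.** Let $t=\eta(\varepsilon/2)$. For $\varphi=\ell_y$ and scalars $u,h$, condition (1) gives

$$
D(u+th,u)=t\int_0^1h\big[\varphi'(u+\tau th)-\varphi'(u)\big]d\tau\le\frac{\varepsilon t}2\,D(u+h,u).
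$$

The quadratic penalties satisfy the same inequality, because $t\le\varepsilon/2$. By (3), so does $D_s$.

Now let $h=f_s-f_0$ and $P=-a'(f_0;h)$. Convexity of $a$ gives $P\ge\Delta(s)$. Since $b'(f_0;h)=0$, for all $\sigma,\tau\ge0$ we have

$$
L_\sigma(f_0)-L_\sigma(f_0+\tau h)=\sigma\tau P-D_\sigma(f_0+\tau h,f_0). \tag{5}
$$

At $(\sigma,\tau)=(s,1)$ the left side is nonnegative, so $D_s(f_s,f_0)\le sP$. Hence

$$
D_{\varepsilon s}(f_0+th,f_0)\le D_s(f_0+th,f_0)\le\tfrac12\varepsilon tsP .
$$

Use (5) at $(\sigma,\tau)=(\varepsilon s,t)$, together with the optimality of $f_{\varepsilon s}$ and $f_0$:

$$
\tfrac12\varepsilon stP\le L_{\varepsilon s}(f_0)-L_{\varepsilon s}(f_{\varepsilon s})
=\varepsilon s\,\Delta(\varepsilon s)+b(f_0)-b(f_{\varepsilon s})\le\varepsilon s\,\Delta(\varepsilon s).
$$

Thus $\Delta(\varepsilon s)\ge\frac12t\,\Delta(s)$.

**Upper bound on $\Gamma$.** Let $\eta(\varepsilon)<t\le1$, and choose $\varphi=\ell_y$, $u$ and $h$ that violate (1). Then $\varphi$ is strictly convex and $h\ne0$. Set

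$$
g_b(\theta)=\varphi(\theta)-\varphi'(u)\theta,\qquad
g_a(\theta)=-\frac{\varphi'(u+h)-\varphi'(u)}{s}\,\theta .
$$

At odds $0$, $\varepsilon s$ and $s$, the unique minimizers are $u$, $u+t'h$ and $u+h$, where

$$
\varphi'(u+t'h)-\varphi'(u)=\varepsilon\big[\varphi'(u+h)-\varphi'(u)\big].
$$

The violation of (1) forces $t'<t$. Since $g_a$ is linear, Lemma A.3 gives finite problems with $\Delta(\varepsilon s)/\Delta(s)\to t'$. As in Appendix A.2, they have minimizers for every $p$. Letting $t\downarrow\eta(\varepsilon)$ gives $\Gamma(\varepsilon)\le\eta(\varepsilon)$.

**The examples.** For a quadratic loss, $\Delta$ is concave by Theorem 3.2, and $\Delta(0)=0$. So $\Gamma(\varepsilon)\ge\varepsilon$, which matches the upper bound.

For $\varphi(u)=|u|^\rho$ and $h\ne0$, we use the standard estimate

$$
|\varphi'(u+h)-\varphi'(u)|\asymp|h|\,(|u|+|h|)^{\rho-2}.
$$

For $0<t\le1$, it gives

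$$
\sup_{u,\ h\ne0}\frac{|\varphi'(u+th)-\varphi'(u)|}{|\varphi'(u+h)-\varphi'(u)|}
\asymp\sup_{u,\ h\ne0}\;t\left(\frac{|u|+t|h|}{|u|+|h|}\right)^{\rho-2}
=t^{\min(1,\rho-1)} .
$$

Hence $\eta(\varepsilon)\asymp\varepsilon^{\max(1,1/(\rho-1))}$, and the same holds for $\Gamma(\varepsilon)$. ∎
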